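\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand*{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}_\lambda}

\title{Sharp Relaxation Thresholds for\\ Generalized Symmetric Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much over-relaxation the exact relaxation of generalized symmetric matrix factorization can tolerate. The alternating method A-NAUM of Yang, Wan, Zhang and Liang performs best when its parameter $\alpha$ is below one. Its potential function then has a negative weight, and convergence is enforced by a line search. For convex regularizers, we prove that the line search can be dropped on all instances if and only if $\alpha\geq m/(m+1)$, where $m$ is the number of blocks in a sweep. The threshold is thus $2/3$ for the proximal scheme and $2r/(2r+1)$ for the hierarchical scheme at rank $r$. For every smaller $\alpha>0$, we construct an attracting cycle of nonstationary points, with fully observed symmetric data and one polyhedral regularizer shared by both factors. We then show that the order of the column updates changes the answer. The range of $1-\alpha$ that guarantees descent in expectation has length $1/(2r+1)$ for the cyclic order, $\Theta(1/\log r)$ for random permutations, and $\Theta(1)$ for sampling with replacement. The logarithmic loss already occurs in penalized symmetric nonnegative matrix factorization.
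\end{abstract}

\section{Introduction}

Alternating minimization is a standard way to compute a regularized matrix factorization, because the subproblem in one factor, or in one column, is usually cheap. Over-relaxation is an equally standard way to speed it up. For a positive definite linear system, successive over-relaxation converges exactly when the relaxation factor lies in $(0,2)$, whatever the number and order of the blocks. For regularized factorization models, the relaxed step is usually protected by a safeguard instead.

We consider the generalized symmetric matrix factorization model of Yang et al.~\cite{ywzl}:
\begin{equation}\label{gsmf}
\min_{X,Y\in\R^{n\times r}}~\F(X,Y):=\Psi(X)+\Phi(Y)+\frac12\|\A(XY^\top)-\bm b\|^2+\frac\lambda2\|X-Y\|_F^2, \tag{GSMF}
\end{equation}
where $r\leq n$, $\lambda\geq0$, and $\A$ is a linear map such that $\A\A^*$ is the identity. Its main example is penalized symmetric nonnegative matrix factorization \cite{zlll},
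\begin{equation}\label{nmf}
\min_{X,Y\geq0}~\frac12\|XY^\top-M\|_F^2+\frac\lambda2\|X-Y\|_F^2 .
\end{equation}
Following \cite{ypc}, the authors of \cite{ywzl} replace the data term of \eqref{gsmf} by
\[
\frac\alpha2\|XY^\top-Z\|_F^2+\frac\beta2\|\A(Z)-\bm b\|^2,\qquad \frac1\alpha+\frac1\beta=1 .
\]
This relaxation is exact, in the sense that it preserves stationary points. Their method, A-NAUM, makes $Z$ stationary, updates $X$ and $Y$ by proximal block steps, and enlarges the proximal parameters until a nonmonotone line search accepts the result.

The best performance reported in \cite{ywzl} is at $\alpha\in\{0.6,0.8\}$. There $\beta<0$, and the $Z$-update is an over-relaxation with factor $1/\alpha$. The descent estimate \cite[Lemma 5.1]{ywzl} applies only when the proximal parameters are large. At $\alpha=0.8$, for instance, it asks for more than $7.2$ times the squared spectral norm of the other factor, which is more damping than a plain gradient step needs. This leads to our question: \emph{how far below one can $\alpha$ be taken, with arbitrarily small proximal parameters, before the line search becomes necessary?}

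We obtain the following answers for convex regularizers.
\begin{itemize}
\item \textbf{An exact threshold.} Suppose that a sweep consists of $m$ blocks in a fixed order. If $\alpha\geq m/(m+1)$, the method is monotone without any line search. If $\alpha<m/(m+1)$, it can be trapped in a cycle of nonstationary points, and the cycle survives perturbations of the data and of the starting point; see Theorems~\ref{thm:descent} and~\ref{thm:cycle}. Moreover, for each $\alpha<1$, column-wise updates can be unstable at a global minimizer of \eqref{nmf} once $r$ is large; see Proposition~\ref{prop:unstable}.

\item \textbf{Three orders and three scales.} Shuffling the columns in each sweep gives descent in expectation for $1-\alpha$ up to order $1/\log r$, and this order is optimal. Sampling the columns with replacement gives descent in expectation for all $\alpha\in(12/13,1)$, at every rank; see Theorems~\ref{thm:random} and~\ref{thm:records}.
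\end{itemize}

Section~\ref{sec:pre} describes the method without its line search. Sections~\ref{sec:fixed} and~\ref{sec:random} treat fixed and random orders, respectively. Section~\ref{sec:compare} relates the results to earlier work, and Section~\ref{sec:concl} concludes. Three proofs are deferred to the appendices.

\section{Notation and preliminaries}\label{sec:pre}

We write $z=(X,Y)$, denote the columns of the factors by $\bm x_i$ and $\bm y_i$, and from now on use $\|\cdot\|$ for the Euclidean or Frobenius norm. A point $z$ is \emph{stationary} if $0\in\partial\F(z)$, where $\partial$ is the limiting subdifferential \cite{rw}. We put $H_r:=\sum_{j=1}^r1/j$. Throughout, $0<\alpha<1$.

\begin{assumption}\label{ass}
{\rm(i)} $\Psi$ and $\Phi$ are proper, closed and bounded below, and $\Psi+\frac\lambda2\|\cdot\|^2$ and $\Phi+\frac\lambda2\|\cdot\|^2$ are convex. {\rm(ii)} The columns of $X$, and those of $Y$, are partitioned into groups, called blocks, across which $\Psi$ and $\Phi$ are separable. The two factors have $m$ blocks in total.
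\end{assumption}

The proximal scheme of \cite{ywzl} has $m=2$, the hierarchical (column-wise) scheme has $m=2r$, and using one of them for each factor gives $m=r+1$.

Given $z^k=(X^k,Y^k)$, let $W^k:=X^k(Y^k)^\top$ and $G^k:=\A^*(\A(W^k)-\bm b)$. Since $\beta/(\alpha+\beta)=1/\alpha$, the auxiliary update of A-NAUM is $Z^k=W^k-G^k/\alpha$. With $Z=Z^k$ fixed, the relaxed objective equals, up to a constant,
\begin{equation}\label{Q}
Q_k(z):=\Psi(X)+\Phi(Y)+\frac\lambda2\|X-Y\|^2+\langle G^k,S\rangle+\frac\alpha2\|S\|^2,\qquad S:=XY^\top-W^k .
\end{equation}
Expanding the data term of $\F$ at $W^k$ and using $\|\A(S)\|\leq\|S\|$ gives
\begin{equation}\label{compare}
\F(z)-\F(z^k)\leq Q_k(z)-Q_k(z^k)+\frac{1-\alpha}2\|S\|^2 .
\end{equation}
A \emph{step} on a block minimizes $Q_k(z)+\frac\mu2\|z-z_{\rm old}\|^2$ over that block, where $z_{\rm old}$ is the current point and the other blocks are held fixed.

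\begin{algo}[\textbf{A-NAUM without line search}]\label{alg}
Choose $z^0\in\operatorname{dom}\F$ and $\mu>0$. For $k=0,1,\dots$, perform the following \emph{sweep}.
\begin{itemize}
\item[] \textbf{Step 1.} Form $Q_k$.
\item[] \textbf{Step 2.} Take a step on each block of $X$, in a fixed order.
\item[] \textbf{Step 3.} Take a step on each block of $Y$, in a fixed order, and call the result $z^{k+1}$.
\end{itemize}
\end{algo}

We will use the three-point inequality. If $|\cdot|$ is a Euclidean norm, $\chi-\frac12|\cdot|^2$ is convex, and $e^+$ minimizes $\chi$, then
\begin{equation}\label{three}
\chi(e)\geq\chi(e^+)+\tfrac12|e-e^+|^2\qquad\text{for all }e .
\end{equation}
The product $XY^\top$ is affine in each block. Hence, if a step changes $z$ by $\delta$ and changes $XY^\top$ by $\Delta$, then \eqref{three}, with $e$ the old value of the block, yields
\begin{equation}\label{step}
Q_k(z_{\rm old})-Q_k(z_{\rm old}+\delta)\geq\frac\alpha2\|\Delta\|^2+\mu\|\delta\|^2 .
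\end{equation}

The next lemma also covers sweeps whose order is drawn, independently for each $k$, from a fixed finite distribution under which every block is visited with positive probability.

\begin{lemma}[\textbf{Descent implies stationarity}]\label{lem:stat}
Suppose that Assumption~\ref{ass} holds. Let $v(z)$ be the expected sum of $\|\delta\|^2$ over the steps of a sweep from $z$. Then $v(z)=0$ if and only if $z$ is stationary. If, for some $\varepsilon>0$ and all $k$,
\[
\E[\F(z^{k+1})\mid z^k]\leq\F(z^k)-\varepsilon v(z^k),
\]
then almost surely every cluster point of $\{z^k\}$ is stationary.
\end{lemma}

\begin{proof}
The smooth parts of $Q_k$ and $\F$ have the same gradient at $z^k$. The function $Q_k$ is convex in each block, and the subdifferential splits across blocks \cite[Exercise 8.8, Proposition 10.5]{rw}. Thus $z^k$ is stationary exactly when no step moves it, which is the first claim.

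Each step minimizes a fixed closed convex function plus a strongly convex quadratic whose coefficients depend continuously on the current point and on $z^k$. Hence $v$ is defined and continuous on the whole space. Since $\F$ is bounded below, $\sum_k\E v(z^k)<\infty$. Therefore, almost surely, $v(z^k)\to0$ and $v$ vanishes at every cluster point.
\end{proof}

\section{The exact threshold for a fixed order}\label{sec:fixed}

In this section, we show that $m/(m+1)$ separates guaranteed descent from possible cycling. We then examine the model \eqref{nmf}.

\subsection{Descent above the threshold}

Recall that A-NAUM has lower bounds $\mu^{\min},\sigma^{\min}$ on its initial proximal parameters. It accepts a trial point $z$ when $\F(z)\leq\mathcal R_k-\frac c2\|z-z^k\|^2$, where $\mathcal R_k\geq\F(z^k)$ is its reference value.

\begin{theorem}\label{thm:descent}
Suppose that Assumption~\ref{ass} holds and $\alpha\geq m/(m+1)$.
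\begin{itemize}
\item[{\rm(i)}] For every $\mu>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{descent}
\F(z^{k+1})\leq\F(z^k)-\frac{(m+1)\alpha-m}{2m}\|W^{k+1}-W^k\|^2-\mu\|z^{k+1}-z^k\|^2,
\end{equation}
and all its cluster points are stationary.
\item[{\rm(ii)}] If $c\leq2\min\{\mu^{\min},\sigma^{\min}\}$, then A-NAUM with proximal or hierarchical updates never backtracks.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Statement (i).} Let $\Delta_1,\dots,\Delta_m$ be the changes of $XY^\top$ in the sweep. They add up to $W^{k+1}-W^k$, so $\sum_j\|\Delta_j\|^2\geq\frac1m\|W^{k+1}-W^k\|^2$. Summing \eqref{step} and substituting into \eqref{compare} gives \eqref{descent}. Lemma~\ref{lem:stat} then applies.

\emph{Statement (ii).} The first trial of A-NAUM uses a parameter $\mu_k\geq\min\{\mu^{\min},c\}\geq c/2$ for $X$, and a parameter $\sigma_k\geq\sigma^{\min}\geq c/2$ for $Y$. Inequality \eqref{step} holds for each step with its own parameter. Hence the trial point satisfies \eqref{descent} with $c/2$ in place of $\mu$, and it is accepted.
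\end{proof}

For these updates, Algorithm~\ref{alg} is therefore a run of A-NAUM with $\mu^{\min}=\sigma^{\min}=c=\mu$. By \cite[Theorem 5.2]{ywzl}, its whole sequence converges to a stationary point whenever $\F$ is a level-bounded Kurdyka--{\L}ojasiewicz function.

\subsection{Cycles below the threshold}

The proof above is tight only if all the $\Delta_j$ are equal. One might expect that this cannot even approximately persist over many sweeps, so that convergence would survive for smaller $\alpha$ at the cost of monotonicity. The next theorem rules this out.

\begin{theorem}\label{thm:cycle}
Fix $r$, any ordered partition into $m$ blocks, $\lambda\geq0$, $\mu>0$ and $0<\alpha<m/(m+1)$. There is an instance of \eqref{gsmf} with the following properties.
\begin{itemize}
\item[{\rm(i)}] The data term is $\frac12\|XY^\top-M\|^2$, with $M$ symmetric and nonnegative. The regularizer $\Psi=\Phi$ is convex, polyhedral and column-wise separable, with compact domain.
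\item[{\rm(ii)}] Algorithm~\ref{alg} has a periodic orbit that contains no stationary point and on which $\F$ is not constant.
\item[{\rm(iii)}] Every starting point in $\operatorname{dom}\F$ close enough to the orbit lands on it after one sweep. This remains true under small changes of $M$ and $\alpha$, and when each step uses its own proximal parameter in $(0,\mu]$.
\end{itemize}
\end{theorem}

\begin{proof}
The idea is to let the columns $\bm x_i$ and $\bm y_i$ leapfrog around a cycle of vertices of a simplex. The data keep the two columns on adjacent vertices, and an oscillating residual drives them forward. We proceed in four steps.

\emph{Step 1. An oscillating residual.} For an integer $N\geq\max\{3,r\}$, put $\vartheta:=2\pi/N$, $\zeta:=e^{\mathrm i\vartheta}$ and $w:=(1+\alpha(\zeta-1))^{1/m}$, using the principal branch. Since
\[
\log(1+\alpha(\zeta-1))=\mathrm i\alpha\vartheta-\tfrac12\alpha(1-\alpha)\vartheta^2+O(\vartheta^3),
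\]
we have
\[
\operatorname{Re}\frac1w=1+\frac{\alpha\,(m-(m+1)\alpha)}{2m^2}\,\vartheta^2+O(\vartheta^3).
\]
By the hypothesis on $\alpha$, we can fix $N$ so large that $\operatorname{Re}(1/w)>1$. Define real sequences, $N$-periodic in $k$, by
\[
\rho_{j,k}:=\operatorname{Re}(w^j\zeta^k)\quad(0\leq j\leq m),\qquad
a_{j,k}:=\operatorname{Re}\frac{(w^j-w^{j-1})\zeta^k}{\alpha(\zeta-1)}\quad(1\leq j\leq m).
\]
They satisfy
\begin{equation}\label{prices}
\sum_{j=1}^ma_{j,k}=\rho_{0,k},\qquad \alpha(a_{j,k+1}-a_{j,k})=\rho_{j,k}-\rho_{j-1,k}.
\end{equation}
Because $\sum_{k=0}^{N-1}\zeta^{2k}=0$, we also have
\[
\theta_j:=-\frac1N\sum_{k=0}^{N-1}\rho_{j,k}(a_{j,k+1}-a_{j,k})=\frac{|w|^{2j}}{2\alpha}\Big(\operatorname{Re}\frac1w-1\Big)>0 .
\]
Set $c_{j,0}:=0$ and $c_{j,k+1}:=c_{j,k}-\rho_{j,k}(a_{j,k+1}-a_{j,k})-\theta_j$. This sequence is $N$-periodic, and
\begin{equation}\label{forward}
c_{j,k+1}+\rho_{j,k}\,a_{j,k+1}<c_{j,k}+\rho_{j,k}\,a_{j,k}\qquad\text{for all }j,k .
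\end{equation}

\emph{Step 2. The instance.} Index the coordinates of $\R^{2N}$ modulo $2N$. Let $\Sigma$ be the unit simplex, with vertices $\bm e_l$, and let $B$ be the adjacency matrix of the $2N$-cycle, so that $B\bm e_l=\bm e_{l-1}+\bm e_{l+1}$. Number the blocks $1,\dots,m$ in the order of their updates, and let $n_j$ be the number of columns in block $j$. If $\bm x_i$ belongs to block $j$ and $\bm y_i$ to block $j'$, define $\bm a_i\in\R^{2N}$ by
\[
(\bm a_i)_{2k}:=a_{j,k}/n_j,\qquad(\bm a_i)_{2k+1}:=a_{j',k}/n_{j'} .
\]
Define $\bm c_i$ from the numbers $c_{j,k}$ in the same way. Fix $C>2\max_{i,j,k}\|\bm c_i+\rho_{j,k}\bm a_i\|_\infty$.

Let $n:=2N+1$. For a large number $T$, consider the injective affine maps
\[
\bm v_i(\bm p):=\big(T+T^{-1}\langle\bm a_i,\bm p\rangle,\ T^{-2}\bm p\big)\in\R^n,\qquad\bm p\in\Sigma .
\]
Put $\phi_i(\bm v_i(\bm p)):=\langle\bm c_i,\bm p\rangle$, and $\phi_i:=+\infty$ outside $\bm v_i(\Sigma)$. We take
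\[
\Psi(X)=\Phi(X):=\sum_{i=1}^r\phi_i(\bm x_i),\qquad M:=\begin{pmatrix}rT^2&0\\0&CT^4B\end{pmatrix}.
\]
This instance has the properties in (i).

\emph{Step 3. The subproblems for large $T$.} Write $\bm x_i=\bm v_i(\bm p_i)$, $\bm y_i=\bm v_i(\bm q_i)$ and $s:=\sum_i\langle\bm a_i,\bm p_i+\bm q_i\rangle$. Let $\hat s$ be the value of $s$ at the start of the sweep. Below, $O(T^{-1})$ denotes polynomials of bounded degree in the simplex coordinates whose coefficients are $O(T^{-1})$. Their gradients are then also $O(T^{-1})$. We have
\[
XY^\top=\begin{pmatrix}rT^2+s+O(T^{-1})&O(T^{-1})\\O(T^{-1})&T^{-4}\sum_i\bm p_i\bm q_i^\top\end{pmatrix}.
\]
The penalty and proximal terms are $O(T^{-1})$, because the constant $T$ cancels in $\bm v_i(\bm p)-\bm v_i(\bm q)$. By \eqref{Q}, each step therefore minimizes, up to an additive constant,
\begin{equation}\label{limit}
\sum_i\langle\bm c_i,\bm p_i+\bm q_i\rangle-C\sum_i\bm p_i^\top B\bm q_i+\hat s(s-\hat s)+\frac\alpha2(s-\hat s)^2+O(T^{-1})
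\end{equation}
over a product of simplices. For every $T$, this subproblem is strongly convex.

\emph{Step 4. The orbit.} Let $z^k$ be the point with $\bm p_i=\bm e_{2k}$ and $\bm q_i=\bm e_{2k+1}$ for all $i$. We claim that, in the sweep from $z^k$, each step advances all columns of its block by two vertices.

Assume this for the blocks before $j$, and consider the point at which block $j$ has also advanced. There, \eqref{prices} gives $\hat s=\rho_{0,k}$ and $\hat s+\alpha(s-\hat s)=\rho_{j,k}$. If $\bm x_i$ is in block $j$, the gradient of \eqref{limit} in $\bm p_i$ at this point is
\[
\bm c_i+\rho_{j,k}\bm a_i-C(\bm e_{2k}+\bm e_{2k+2})+O(T^{-1}).
\]
For large $T$, the choice of $C$ makes the entries $2k$ and $2k+2$ smaller than all the others. By \eqref{forward}, entry $2k+2$ is strictly the smallest. If instead $\bm y_i$ is in block $j$, then $\bm p_i=\bm e_{2k+2}$, and the gradient in $\bm q_i$ is
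\[
\bm c_i+\rho_{j,k}\bm a_i-C(\bm e_{2k+1}+\bm e_{2k+3})+O(T^{-1}).
\]
For the same reasons, its unique smallest entry is $2k+3$. In both cases the advanced point satisfies the optimality condition of the subproblem, and so it is the minimizer. This proves the claim.

Thus $\{z^k\}$ is an orbit of period $N$. By Lemma~\ref{lem:stat}, none of its points is stationary. We have used only finitely many strict inequalities, and one value of $T$ serves for all proximal parameters in $[0,\mu]$. Once $T$ is fixed, these inequalities persist under small changes of the starting point, $M$, $\alpha$ and the $\bm c_i$. This proves (iii). Finally, changing $(\bm c_1)_0$ alters $\F$ at exactly one point of the orbit, so we can arrange that $\F$ is not constant on it.
\end{proof}

The accepted steps of A-NAUM tend to zero \cite[Proposition 5.1(iv)]{ywzl}. Hence, if it starts on this orbit with initial proximal parameters at most $\mu$, it must backtrack, whatever its averaging weights and its constant $c$.

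\begin{remark}
The threshold depends on the class of regularizers.

(a) Let $\Psi=\Phi=0$, $\lambda=0$ and $m=2$. Solving the two ridge regressions gives $-\alpha S=G^k-(I-P_2)G^k(I-P_1)$, where $S=W^{k+1}-W^k$ and $0\preceq P_1,P_2\preceq I$. The right side is the image of $G^k$ under a self-adjoint map with spectrum in $[0,1]$. So $\langle G^k,S\rangle\leq-\alpha\|S\|^2$, and the objective decreases by at least $(\alpha-\frac12)\|S\|^2$. This recovers the classical range $1/\alpha<2$.

(b) Without convexity, no $\alpha<1$ is safe. Take $n=r=1$, $\lambda=0$, the loss $\frac12(xy)^2$, and the constraints $x\in\{-T,T\}$ and $y=T$. If $(1-\alpha)T^2>\mu$, then $x$ changes sign in every sweep.
\end{remark}

\subsection{Instability in nonnegative matrix factorization}

The regularizer in Theorem~\ref{thm:cycle} was designed for the purpose. The shrinking of the safe range like $1/r$, however, also occurs in \eqref{nmf}, arbitrarily close to an exact factorization.

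\begin{proposition}\label{prop:unstable}
Let $r\geq3$, $p:=\lfloor r/3\rfloor$, $n\geq\max\{r,4\}$, $\lambda\geq0$, $\mu>0$ and
\[
0<\alpha<\frac12\Big(1+\cos^{3p}\frac{\pi}{2p}\Big)=1-O(1/r).
\]
Then there is an entrywise positive $X_*\in\R^{n\times r}$ with the following property. For \eqref{nmf} with $M=X_*X_*^\top$, the hierarchical sweep is smooth near the global minimizer $(X_*,X_*)$, and its Jacobian there has an eigenvalue of modulus greater than one.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unstable}.
\end{proof}

The bound exceeds $0.63$ for $r=9$ and $0.81$ for $r=24$. Both values of $\alpha$ favored in \cite{ywzl} can therefore be unstable at moderate ranks if the line search is removed.

\section{Random orders}\label{sec:random}

In this section, every block is a single column, and we ask whether randomization removes the dependence on $r$. Steps 2 and 3 of Algorithm~\ref{alg} now each visit columns $i_1,\dots,i_r$, drawn afresh by one of two rules:
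\begin{itemize}
\item \textbf{Shuffling:} $(i_1,\dots,i_r)$ is a uniformly random permutation of $(1,\dots,r)$.
\item \textbf{Independent sampling:} $i_1,\dots,i_r$ are independent and uniform on $\{1,\dots,r\}$.
\end{itemize}
In both cases a sweep still has $2r$ steps and one update of $Z$. We set
\[
m_*:=6\log_2(r+1)\quad\text{for shuffling},\qquad m_*:=12\quad\text{for independent sampling}.
\]

\subsection{Descent in expectation}

Consider the half of a sweep that updates one factor, and let $d=(d_1,\dots,d_r)$ be the displacement of its columns. The change of $Q_k$, divided by $\alpha$, has the form
\begin{equation}\label{half}
f(d)=\sum_{i=1}^r\ell_i(d_i)+\frac12\|Jd\|^2,\qquad Jd=\sum_{i=1}^rJ_id_i .
\end{equation}
Here the $J_i$ are linear, $Jd$ is the change of $XY^\top$ during this half, and each $\ell_i$ is closed and convex with $\ell_i(0)=0$. The steps are proximal block minimizations of $f$ with parameter $\nu:=\mu/\alpha$. Call the resulting points $d^0=0,d^1,\dots,d^r$. The key estimate bounds the distance travelled by the decrease achieved.

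\begin{lemma}[\textbf{Displacement versus decrease}]\label{lem:key}
For every function of the form \eqref{half} and for both sampling rules,
\[
\E\|Jd^r\|^2\leq m_*\,\mathcal D,\qquad\text{where }\mathcal D:=-\E f(d^r).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{theorem}\label{thm:random}
Suppose that Assumption~\ref{ass} holds with single columns as blocks, and let $m_*/(m_*+1)<\alpha<1$. Then, for every $\mu>0$,
\[
\E[\F(z^{k+1})\mid z^k]\leq\F(z^k)-\big((m_*+1)\alpha-m_*\big)\,\mu\,v(z^k),
\]
and almost surely every cluster point of $\{z^k\}$ is stationary.
\end{theorem}

\begin{proof}
Condition on $z^k$. Let $S_X$ and $S_Y$ be the changes of $XY^\top$ in the two halves of the sweep, and let $\alpha\mathcal D_k$ be the expected decrease of $Q_k$ over the whole sweep. Apply Lemma~\ref{lem:key} to the first half, and to the second half conditionally on the first. This gives
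\[
\tfrac12\E\|S_X+S_Y\|^2\leq\E\|S_X\|^2+\E\|S_Y\|^2\leq m_*\mathcal D_k .
\]
By \eqref{compare}, the expected change of $\F$ is at most $-(\alpha-(1-\alpha)m_*)\mathcal D_k$. By \eqref{step}, $\mathcal D_k\geq\mu v(z^k)/\alpha\geq\mu v(z^k)$. The last assertion follows from Lemma~\ref{lem:stat}.
\end{proof}

\subsection{Necessity of the logarithm}

The logarithm for shuffling has a simple source. A one-sided constraint can make a column move only when it is better than all the columns seen before it, and a random permutation has $H_r$ such records on average. No column is revisited within the sweep, so none of these moves is undone.

\begin{theorem}\label{thm:records}
Let $r\geq1$, $\lambda\geq0$, $\mu>0$ and $0<\alpha\leq H_r/(H_r+2)$. There are an instance of \eqref{nmf}, with $n=r+3$ and $M$ symmetric and nonnegative, and a feasible point $z^0$ such that a shuffled sweep satisfies $\E\F(z^1)>\F(z^0)$.
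\end{theorem}
\begin{proof}
See Appendix~\ref{app:records}.
\end{proof}

For a given rule, let $\eta(r)$ be the supremum of all $\eta\in(0,1)$ such that every $\alpha\in(1-\eta,1)$ guarantees $\E\F(z^1)\leq\F(z^0)$. The guarantee must hold for all $\mu>0$, all $z^0\in\operatorname{dom}\F$, and all rank-$r$ instances satisfying Assumption~\ref{ass} with single columns as blocks. Theorems~\ref{thm:descent}, \ref{thm:cycle}, \ref{thm:random} and~\ref{thm:records} combine as follows.

\begin{corollary}
For every $r\geq1$,
\[
\eta_{\rm cyclic}(r)=\frac1{2r+1},\qquad
\frac1{6\log_2(r+1)+1}\leq\eta_{\rm shuffled}(r)\leq\frac2{H_r+2},\qquad
\eta_{\rm independent}(r)\geq\frac1{13}.
\]
\end{corollary}

\section{Comparisons with existing results}\label{sec:compare}

The update $Z^k=W^k-G^k/\alpha$ appears, for unregularized matrix completion, in the nonlinear over-relaxation method of Wen, Yin and Zhang \cite{wyz}. They adjust the relaxation factor by monitoring the residual. For regularized models, \cite{ypc} and \cite{ywzl} keep $\alpha$ fixed and backtrack on the proximal parameters. These are the closest works to ours. To our knowledge, neither they nor later papers identify the range of $\alpha$ in which the safeguard can be removed. Oseledets, Rakhuba and Uschmajew \cite{oru} analyze a different relaxation, applied to the factors themselves, locally and for smooth problems. Hu \cite{hu} sharpens the exact penalty theory for $\lambda$, which is a separate issue from the choice of $\alpha$.

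The constant $m/(m+1)$ is familiar from fixed point theory. A composition of $m$ firmly nonexpansive maps is $m/(m+1)$-averaged \cite{cy}, and the tightness of the two-map composition rule can be seen in the complex plane \cite{hry}. The Cauchy--Schwarz step in Theorem~\ref{thm:descent} and the number $w$ in Theorem~\ref{thm:cycle} are borrowed from that setting. Those results do not apply here directly, since our problem is nonconvex and a sweep need not be nonexpansive. Moreover, multiplication by a nonreal $w$ is not a proximal map. The leapfrog construction is what realizes this rotation by minimization steps. Disproving convergence by fitting a function to a prescribed cycle is an idea developed systematically in \cite{gdt}.

In Lemma~\ref{lem:key}, the case of independent sampling starts from the standard potential for randomized coordinate descent \cite{lx,nes}, with a comparison point chosen for our purpose. The case of shuffling compares with an earlier iterate, as Shamir and Zhang \cite{sz} do for stochastic gradient descent. Shuffling is known to repair a worst case of cyclic coordinate descent \cite{lw}, and it can be slower than independent sampling for stochastic gradient descent \cite{ds}. Those comparisons concern convergence rates, while ours concerns the admissible relaxation.

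\section{Conclusions}\label{sec:concl}

For convex regularizers and a fixed order, the line search in A-NAUM can be dropped on all instances exactly when $\alpha\geq m/(m+1)$. Guaranteed monotonicity and guaranteed stationarity of cluster points are lost at the same value. With column-wise updates, the safe range of $1-\alpha$ has order $1/r$, $1/\log r$ or $1$, according to whether the columns are cycled, shuffled or sampled independently. We have not optimized the constants for the random orders. Also, Theorem~\ref{thm:records} concerns descent in expectation, and we do not know whether shuffled sweeps converge almost surely in a range independent of $r$.

\appendix

\section{Missing proof in Section~\ref{sec:fixed}}\label{app:unstable}

We begin with a scaling property of \eqref{nmf}. Replacing $(X,Y,M,\lambda,\mu)$ by $(tX,tY,t^2M,t^2\lambda,t^2\mu)$ multiplies the objective and all subproblems by $t^4$. It therefore suffices to prove Proposition~\ref{prop:unstable} and Theorem~\ref{thm:records} for all sufficiently small $\lambda$ and $\mu$. A column step is also well defined at $\lambda=\mu=0$, and continuous in all its data, provided that the corresponding column of the other factor is nonzero.

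\begin{proof}[Proof of Proposition~\ref{prop:unstable}]
First drop the constraints and take $\lambda=\mu=0$. Put $\vartheta:=\pi/(2p)$ and $\gamma:=\cos^p\vartheta$. Let the columns $\bm u_1,\dots,\bm u_{3p}$ of $X_*$ be
\[
\cos(l\vartheta)\,\bm e_a+\sin(l\vartheta)\,\bm e_b,\qquad l=1,\dots,p,
\]
for $(a,b)=(1,2),(2,3),(3,1)$ in turn. Repeat the last column if $r>3p$. Set
\[
P:=(I-\bm u_r\bm u_r^\top)\cdots(I-\bm u_1\bm u_1^\top).
\]
Within the group $(a,b)$, let $\bm n_l:=-\sin(l\vartheta)\bm e_a+\cos(l\vartheta)\bm e_b$. The $l$th projection maps $\bm n_{l-1}$ to $\cos\vartheta\,\bm n_l$. Hence the group maps $\bm e_b$ to $-\gamma\bm e_a$, and it fixes $\bm e_c$ for $c\notin\{a,b\}$. Consequently $P\bm e_2=\gamma^2\bm e_3$ and $P\bm e_3=-\gamma\bm e_2$. So $P$ has the eigenvalues $\pm\mathrm i\gamma^{3/2}$ on the range of $X_*$.

The last row of $X_*$ is zero. Start a sweep at $(X_*+\bm e_n\bm\xi^\top,X_*)$. The $X$-steps decouple across rows and change only the last one. Written as a column, the last row of $XY^\top-Z$ is initially $X_*\bm\xi/\alpha$, and step $i$ multiplies it by $I-\bm u_i\bm u_i^\top$. The new last row $\bm\xi^+$ of $X$ is thus linear in $\bm\xi$ and satisfies
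\begin{equation}\label{quot}
X_*\bm\xi^+=\alpha^{-1}\big((\alpha-1)I+P\big)X_*\bm\xi .
\end{equation}
At this point $(XY^\top-Z)^\top X=O(\|\bm\xi\|^2)$, so the $Y$-steps move by $O(\|\bm\xi\|^2)$. The Jacobian of the sweep therefore maps $(\bm e_n\bm\xi^\top,0)$ to $(\bm e_n(\bm\xi^+)^\top,0)$. By \eqref{quot}, it has the eigenvalues $(\alpha-1\pm\mathrm i\gamma^{3/2})/\alpha$. Their modulus exceeds one exactly when $2\alpha<1+\gamma^3$, which is the hypothesis.

Now add a small positive number to every entry of $X_*$, redefine $M=X_*X_*^\top$, and allow small $\lambda$ and $\mu$. The point $(X_*,X_*)$ remains fixed, and the Jacobian changes continuously, so it keeps an eigenvalue of modulus greater than one. Near this positive point the constraints are inactive, and the constrained and unconstrained sweeps coincide.
\end{proof}

\section{Missing proofs in Section~\ref{sec:random}}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

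\begin{proof}
Write $S_t:=Jd^t$, $\Delta_t:=S_t-S_{t-1}$, $|e|_i^2:=\|J_ie\|^2+\nu\|e\|^2$ and $|d|^2:=\sum_i|d_i|_i^2$. Step $t$, on the block $i=i_t$, minimizes
\begin{equation}\label{chi}
\chi_t(e):=\ell_i(e)-\ell_i(d_i^{t-1})+\langle S_{t-1},J_i(e-d_i^{t-1})\rangle+\tfrac12|e-d_i^{t-1}|_i^2 .
\end{equation}
Put $g_t:=-\min\chi_t=f(d^{t-1})-f(d^t)-\frac\nu2\|d^t-d^{t-1}\|^2$. Then $\sum_t\E g_t\leq\mathcal D$, and \eqref{three} gives $g_t\geq\frac12\|\Delta_t\|^2$.

\smallskip
\textbf{Shuffling.} Each block is still zero when it is visited. Hence $g_t=\varphi_{i_t}(S_{t-1})$, where
\[
\varphi_i(S):=\max_e\big\{-\ell_i(e)-\langle S,J_ie\rangle-\tfrac12|e|_i^2\big\}.
\]
Let $u\geq t$. Using the move made at time $u$ as a trial point in $\varphi_{i_u}(S_{t-1})$, we obtain
\[
\varphi_{i_u}(S_{t-1})\geq g_u+\langle S_{u-1}-S_{t-1},\Delta_u\rangle
\geq\tfrac12\|S_u-S_{t-1}\|^2-\tfrac12\|S_{u-1}-S_{t-1}\|^2 .
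\]
Given $i_1,\dots,i_{t-1}$, the matrix $S_{t-1}$ is determined, and $i_u$ has the same distribution as $i_t$. The left side thus has expectation $\E g_t$. Summing over $u=t,\dots,t'-1$ yields
\begin{equation}\label{window}
\E\|S_{t'-1}-S_{t-1}\|^2\leq2(t'-t)\,\E g_t,\qquad1\leq t<t'\leq r+1 .
\end{equation}

Let $L:=\lfloor\log_2(r+1)\rfloor$. For $0\leq j<L$, choose $t_j$ minimizing $\E g_t$ over $I_j:=\{2^j,\dots,2^{j+1}-1\}$, and set $t_L:=r+1$. Then $t_0=1$ and $0<t_{j+1}-t_j<3\cdot2^j$. By \eqref{window},
\[
\E\|S_{t_{j+1}-1}-S_{t_j-1}\|^2\leq6\cdot2^j\,\E g_{t_j}\leq6\sum_{t\in I_j}\E g_t .
\]
These $L$ increments add up to $S_r$. The Cauchy--Schwarz inequality gives $\E\|S_r\|^2\leq6L\mathcal D$.

\smallskip
\textbf{Independent sampling.} Let $u\in\operatorname{dom}f$ be deterministic, and put $V_t:=f(d^t)+\frac12|d^t-u|^2$. Applying \eqref{three} to \eqref{chi} at $e=u_i$, with $i=i_t$, gives
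\[
V_t-V_{t-1}\leq\ell_i(u_i)-\ell_i(d_i^{t-1})+\langle S_{t-1},J_i(u_i-d_i^{t-1})\rangle .
\]
By the convexity of $\frac12\|J\cdot\|^2$, the average of the right side over $i$ is at most $(f(u)-f(d^{t-1}))/r$. Moreover, $\E f(d^{t-1})\geq-\mathcal D$, because no step increases $f$. Taking expectations and summing over $t=1,\dots,r$, we find
\[
-\mathcal D+\tfrac12\E|d^r-u|^2-\tfrac12|u|^2\leq f(u)+\mathcal D .
\]
Now choose $u:=\frac12\E d^r$. Jensen's inequality gives $\E|d^r-u|^2\geq|u|^2$, and so $f(u)\geq-2\mathcal D$. On the other hand, the $\ell_i$ are convex and vanish at zero, so
\[
f(u)\leq\frac12\E\sum_i\ell_i(d_i^r)+\frac18\E\|S_r\|^2=-\frac12\mathcal D-\frac18\E\|S_r\|^2 .
\]
Comparing the two bounds gives $\E\|S_r\|^2\leq12\mathcal D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:records}}\label{app:records}

\begin{proof}
The claimed inequality is strict and involves finitely many permutations. In each step below, the corresponding column of the other factor is nonzero. By the continuity and scaling noted in Appendix~\ref{app:unstable}, we may therefore take $\lambda=\mu=0$.

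Put $p_i:=\sum_{j=i}^r1/j$. For $\varepsilon,T>0$, let $Y_0\in\R^{2\times r}$ have the columns $(1,\varepsilon p_i)^\top$, and set
\[
X_0:=\begin{pmatrix}0\\TI_r\end{pmatrix}\in\R^{(r+1)\times r},\qquad
M_0:=\begin{pmatrix}(0,\ \alpha/\varepsilon)\\TY_0^\top\end{pmatrix}\in\R^{(r+1)\times2}.
\]
The instance and the starting point are
\[
M:=\begin{pmatrix}0&M_0\\M_0^\top&0\end{pmatrix},\qquad
X^0:=\begin{pmatrix}X_0\\0\end{pmatrix},\qquad
Y^0:=\begin{pmatrix}0\\Y_0\end{pmatrix}.
\]
The two zero blocks of $X^0$ and $Y^0$ stay zero during the sweep. Indeed, each of them influences only a diagonal block of $XY^\top$, where $Z^0$ vanishes. So only the factorization of $M_0$ matters. The corresponding block of $Z^0$ has the first row $\bm z^\top:=(0,1/\varepsilon)$ and the remaining rows $TY_0^\top$.

\emph{The $X$-steps.} Only the first row $\bm\xi^\top$ of $X_0$ moves, since the other rows fit $Z^0$ exactly. It starts at zero and undergoes coordinate minimization, over $\bm\xi\geq0$, of
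\[
\frac12\|Y_0\bm\xi-\bm z\|^2=\frac12\Big(\sum_i\xi_i\Big)^2+\frac{\varepsilon^2}2\Big(\sum_ip_i\xi_i\Big)^2-\sum_ip_i\xi_i+\text{const}.
\]
The resulting change of the objective is
\begin{equation}\label{change}
\frac12\Big(\sum_i\xi_i\Big)^2+\frac{\varepsilon^2}2\Big(\sum_ip_i\xi_i\Big)^2-\alpha\sum_ip_i\xi_i .
\end{equation}
Neither the steps nor \eqref{change} depend on $T$, and both extend continuously to $\varepsilon=0$.

At $\varepsilon=0$, let $s_t$ be the value of $\sum_i\xi_i$ after $t$ steps. Then $s_0=0$ and $s_t=\max\{s_{t-1},p_{i_t}\}$, so $s_r=p_1=H_r$. With $\delta_t:=s_t-s_{t-1}$, we have
\[
\sum_ip_i\xi_i=\sum_ts_t\delta_t=\frac12H_r^2+\frac12\sum_t\delta_t^2 .
\]
Let $\tau_j$ be the first time at which an index in $\{1,\dots,j\}$ is drawn. Then $\delta_t=\sum_{j:\,\tau_j=t}1/j$, and $\mathbb P(\tau_j=\tau_l)=j/l$ for $j\leq l$. Hence
\[
\E\sum_t\delta_t^2=\sum_{j,l=1}^r\frac{\mathbb P(\tau_j=\tau_l)}{jl}=\sum_{l=1}^r\frac{2l-1}{l^2}<2H_r .
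\]
The expectation of \eqref{change} at $\varepsilon=0$ is therefore strictly greater than $\frac{1-\alpha}2H_r^2-\alpha H_r$, which is nonnegative by the hypothesis on $\alpha$. Fix $\varepsilon>0$ so small that the expectation is still positive.

\emph{The $Y$-steps.} Let $V$ be the updated $Y_0$. Since $Q_0$ does not increase,
\[
T^2\|V-Y_0\|^2\leq\|Y_0\bm\xi-\bm z\|^2-\|V\bm\xi-\bm z\|^2\leq2\|Y_0\bm\xi-\bm z\|\,\|\bm\xi\|\,\|V-Y_0\| .
\]
Thus $\|V-Y_0\|=O(T^{-2})$, uniformly over the permutations, and these steps change the objective by $O(T^{-2})$. For large $T$, the expected change over the whole sweep is positive.
\end{proof}

\end{document}
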